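\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb}
\usepackage[colorlinks=true]{hyperref}
\usepackage[a4paper,left=2.3cm,right=2.3cm,top=2.5cm,bottom=2.2cm]{geometry}
\numberwithin{equation}{section}

\def\E{\mathbb E}
\def\P{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\dd}{{\rm d}}
\DeclareMathOperator{\adj}{adj}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\begin{document}

\title[Gap acceptance models with unlimited gap reuse]{Gap acceptance models with unlimited gap reuse\\ and platooned major-road traffic}
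\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns the queue on the minor road of an unsignalized intersection, with batch Poisson arrivals and finitely many profiles of impatient drivers. Abhishek, Boon and Mandjes found its service-time distribution for Poisson traffic on the major road and discrete critical gaps, assuming that the unused part of a critical gap benefits at most one follower.
We remove this assumption. We also allow continuous critical gaps, random merging times, any number of attempts, and Markov renewal traffic on the major road.
If critical gaps are bounded, merging times are bounded away from zero, and headways have phase-type tails, we express the service-time and queue-length transforms exactly in terms of a finite linear system, whose solution we prove to be unique up to normalization. This covers the original model with arbitrary parameters, as well as bunched exponential headways and Markov platooning.
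Under mild regularity conditions alone, we obtain the same transforms in terms of a countable linear system, and an explicit capacity formula.
Finally, we show that the capacity approximation based on limited reuse can be too small by an arbitrary factor, and that it is not always a lower bound.
\end{abstract}

\maketitle

\section{Introduction}

At an intersection without signals, a driver on the minor road has to wait for an opening in the major stream. In a \emph{gap acceptance model} he goes as soon as the time until the next major-road vehicle is at least his \emph{critical gap}. The maneuver itself takes only his \emph{merging time}, so the drivers behind him inherit a stretch of time that is known to be free of major-road traffic. We call this stretch the \emph{lag}. When drivers differ from each other, or lower their demands while waiting, the lag makes successive service times dependent.

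Abhishek, Boon and Mandjes \cite{ABM} analyzed this dependence in a model with several driver profiles and impatience. Their main result \cite[Theorem 1]{ABM} is the Laplace--Stieltjes transform (LST) of the service time, jointly with the types of the vehicle and its predecessor. It rests on a \emph{limited gap reusability assumption}: no first-attempt critical gap may be shorter than the unused part of any critical gap. The lag is then a function of the predecessor's type, and the minor road is a semi-Markov queue with finitely many types. The assumption fails when, for instance, a truck with a critical gap of 12 seconds and a merging time of 5 seconds can be followed by a car that needs 6 seconds. For such cases \cite{ABM} offers an approximation. The difficulty is that a lag can now be handed down through several vehicles, while idle periods shorten it by arbitrary amounts. It therefore takes a continuum of values, even if the critical gaps do not.

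Queueing models for this intersection go back at least to Tanner \cite{Tanner} and Oliver and Bisbee \cite{OB}. Evans, Herman and Weiss \cite{EHW} studied the input rate above which the queue is transient. Capacities for mixed vehicle types appear in \cite{CP,LWJ}, and computing a capacity by counting departures per headway is a classical idea in this literature. Heidemann and Wegmann \cite{HW} unified many models in an M/G/1 queue with exceptional first service, allowing platoons and dependence between critical gap and merging time. The work closest to ours, besides \cite{ABM}, is \cite{ABMN,ABN}. The first of these treats impatience under Poisson traffic and the capacity under Markov-modulated Poisson traffic. The second derives queue lengths and delays under Markov-modulated Poisson traffic. In both, a driver uses up his entire critical gap, so that no lag is left.

Our approach is to keep track of the next major-road vehicle exactly only when it is close enough to affect a decision. The kernel describing one service then splits into a part of finite rank and a remainder, which is nilpotent if critical gaps are bounded and merging times are bounded away from zero. This leads to the following results.
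\begin{itemize}
\item We extend \cite[Theorem 1]{ABM} to unlimited gap reuse, general critical gaps and merging times, and Markov renewal traffic (Theorem \ref{thm:main}). Under the two bounds just mentioned, and for headways with phase-type tails, only finitely many constants have to be determined. This includes the bunched exponential headways of Cowan \cite{Cowan} and Markov platooning; extensions to such platooned traffic were proposed in the last section of \cite{ABM}.
\item For the model of \cite{ABM} with $R$ profiles, the matrix to be inverted has order $R+1$. In \cite{ABM} its order is $NMR$, with $N$ a cap on the number of attempts and $M$ the number of values of a critical gap.
\item We give the capacity and prove that it is the stability threshold, without the bounds or the phase-type tails (Proposition \ref{prop:cap}).
\item The approximate capacity is described in \cite[Remark 3]{ABM} as an accurate lower bound. We show that its ratio to the true capacity can be arbitrarily small, and can also exceed any number below $e/(e-1)\approx1.58$ (Proposition \ref{prop:approx}).
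\end{itemize}

Section \ref{sec:model} specifies the model, and Section \ref{sec:queue} constructs an embedded Markov chain for the queue length. Section \ref{sec:cap} contains the capacity and the main theorem. Two examples follow in Section \ref{sec:num}, and Section \ref{sec:disc} concludes.

\section{Model description}\label{sec:model}

Vehicles on the major road carry \emph{marks} in $\{1,\dots,m\}$ and pass according to a Markov renewal process. Thus $H_{jj'}(\dd x)$ is the probability that a vehicle with mark $j$ is followed, after a headway in $\dd x\subset(0,\infty)$, by one with mark $j'$. We assume that the chain of marks is irreducible, that headways have finite means, and that at least one entry, say $H_{j_0j_*}$, has unbounded support.

On the minor road, batches arrive according to a Poisson process of rate $\lambda>0$. Their sizes are i.i.d.\ copies of $B\ge1$, with $\E[B]<\infty$ and probability generating function (PGF) $B(z)$. The number of arrivals in an interval of length $t$ has PGF $e^{-\sigma(z)t}$, where
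\[\sigma(z):=\lambda(1-B(z)).\]

Each driver has profile $r\in\{1,\dots,R\}$ with probability $p_r>0$. His first attempt is made when he reaches the head of the queue. After each rejection he makes a new attempt when the next major-road vehicle has passed. In attempt $i$ a driver of profile $r$ draws a critical gap $T_{(i,r)}$ and a merging time $\Delta_{(i,r)}$, from an arbitrary joint distribution with
\[0<\Delta_{(i,r)}\le T_{(i,r)}<\infty.\]
He accepts if the time until the next passage is at least $T_{(i,r)}$, and then departs $\Delta_{(i,r)}$ time units later. A driver who reaches the head exactly at a passage rejects a gap of length zero. Given the profile, the draws of different attempts are independent. Different drivers and the two arrival streams are independent as well. There is no cap on the number of attempts, but we require that, for some $t_0<\infty$,
\begin{equation}\label{eq:t0}
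\inf_{i,r}\P(T_{(i,r)}\le t_0)>0.
\end{equation}
This is automatic if $T_{(i,r)}$ is stochastically nonincreasing in $i$. All conditions stated so far are in force throughout the paper.

The \emph{service time} $G^{(n)}$ of the $n$-th vehicle runs from its first attempt until its departure, and $X_n$ is the number of vehicles it leaves behind. Its \emph{type} $\theta_n=(i,r,T,\Delta)$ consists of the number of the successful attempt, the profile, and the pair drawn in that attempt.

We call $L<\infty$ a \emph{horizon} if $T_{(i,r)}\le L$ a.s.\ for all $i,r$, and
\begin{equation}\label{eq:tail}
H(\dd x)=Ue^{S(x-L)}V\,\dd x,\qquad x>L.
\end{equation}
Here $S$ is a nonsingular $d\times d$ subgenerator, and $U$ and $V$ are nonnegative matrices of sizes $m\times d$ and $d\times m$ with $S\one+V\one=0$. On $(0,L]$ the kernel $H$ is arbitrary. We also regard $L=\infty$, with $d=0$, as a horizon of every model. The analysis is carried out for an arbitrary fixed horizon, and it becomes finite under the following condition.

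\begin{assumption}\label{ass}
The horizon $L$ is finite, and there is a $\delta>0$ such that $\Delta_{(1,r)}\ge\delta$ a.s.\ for all $r$.
\end{assumption}

\begin{remark}
Poisson traffic of rate $q$ satisfies \eqref{eq:tail} with $m=d=1$, $U=e^{-qL}$, $S=-q$ and $V=q$. Hence the model of \cite{ABM}, with its finitely many values of critical gaps and merging times, satisfies Assumption \ref{ass} whatever these values are. Bunched exponential headways, with an atom at a positive minimal headway and an exponential tail, also have $m=d=1$. For a Markovian arrival process with matrices $(D_0,D_1)$, the marks are the possible background states just after an arrival. Then $S=D_0$, while $U$ and $V$ consist of the corresponding rows of $e^{D_0L}$ and columns of $D_1$.
\end{remark}

\section{Queue length analysis}\label{sec:queue}

In this section we first describe a single service and a single idle period. We then combine them into a Markov chain on a countable state space.

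\subsection{Preliminaries}

We generate the major stream by a Markov process, whose state is called the \emph{view}. A \emph{near} view $(x,j)$, with $0\le x\le L$ and $x$ finite, means that the next vehicle has mark $j$ and passes in $x$ time units; $x$ decreases at unit speed. The \emph{far} views are $a\in\{1,\dots,d\}$. Among these the process moves with the rates in $S$, and it jumps from $a$ to $(L,j)$ at rate $V_{aj}$. At a passage the view is $(0,j)$, and immediately afterwards it has the law $\Gamma(j,\cdot)$ given by
\[\Gamma(j,(\dd x,j'))=H_{jj'}(\dd x)\quad(x\le L),\qquad \Gamma(j,a)=U_{ja}.\]
By \eqref{eq:tail}, the passages have kernel $H$. Put $\ell(x,j)=x$ and $\ell(a)=L$. Since no critical gap exceeds $L$, a driver with critical gap $T$ accepts in view $\xi$ if and only if $T\le\ell(\xi)$. His decision thus depends on the major road only through the current view.

We multiply kernels like matrices, treat measures as row vectors, and write $\one$ for the constant function $1$. Entries that are not specified are zero, and throughout ${\rm Re}\,s\ge0$ and $|z|\le1$. The law of the view at time $t$, on the event that no vehicle passes strictly before $t$, is
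\begin{align*}
P_t((x,j),\{(x-t,j)\})&=1\quad(t\le x),\qquad\qquad P_t(a,a')=(e^{St})_{aa'},\\
P_t(a,(\dd y,j))&=(e^{S(t+y-L)}V)_{aj}\,\dd y\qquad(\max\{L-t,0\}<y\le L).
\end{align*}

Let $\Theta$ be a measurable set of types; it is dropped from the notation when it contains all types. With $(T,\Delta)=(T_{(i,r)},\Delta_{(i,r)})$, acceptance and rejection in a single attempt are described by
\begin{align*}
\cA_{(i,r)}(s,\Theta)(\xi,\cdot)&=\E\big[e^{-s\Delta}1_{\{T\le\ell(\xi),\,(i,r,T,\Delta)\in\Theta\}}P_\Delta(\xi,\cdot)\big],\\
\cR_{(i,r)}(s)((x,j),j)&=e^{-sx}\,\P(T>x).
\end{align*}
The first kernel leads to the view at departure, and the second to the mark of the vehicle that passes. In both, $s$ marks the elapsed time. Define
\begin{align}
\cF(s,\Theta)&=\sum_{r=1}^Rp_r\cA_{(1,r)}(s,\Theta),\nonumber\\
\cW_r(s,\Theta)&=\sum_{i=2}^\infty\big(\Gamma\cR_{(2,r)}(s)\big)\cdots\big(\Gamma\cR_{(i-1,r)}(s)\big)\,\Gamma\cA_{(i,r)}(s,\Theta),\label{eq:W}
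\end{align}
where the empty product is the identity. Thus $\cF$ describes success in the first attempt, and $\cW_r$ describes the rest of a service after a failed first attempt.

We introduce $D:=d+Rm$ \emph{phases}: the far views $a$, and the \emph{blocked} phases $[r,j]$. Phase $[r,j]$ means that the failed first attempt of a driver of profile $r$ has just ended with the passage of a vehicle with mark $j$. Define a kernel $\cO$ from views to phases and a kernel $\cE$ from phases to views by
\begin{align*}
\cO(s)(a,a)&=1,& \cO(s)((x,j),[r,j])&=p_re^{-sx}\,\P(T_{(1,r)}>x),\\
\cE(s,\Theta)(a,\cdot)&=\cF(s,\Theta)(a,\cdot),& \cE(s,\Theta)([r,j],\cdot)&=\cW_r(s,\Theta)(j,\cdot),
\end{align*}
and let $\cN(s,\Theta)(\xi,\cdot)=1_{\{\xi\text{ is near}\}}\cF(s,\Theta)(\xi,\cdot)$. Every service either starts in a near view and succeeds at once, or goes through exactly one phase. The joint transform of service time, type and view at departure, given the initial view, is therefore
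\begin{equation}\label{eq:G}
\cG(s,\Theta)=\cN(s,\Theta)+\cO(s)\,\cE(s,\Theta).
\end{equation}

When the minor road is empty, either a batch or a major-road vehicle comes first. The view at the arrival of the batch in the first case, and the mark of the vehicle in the second, have the kernels
\[\cI_0=\int_0^\infty\lambda e^{-\lambda t}P_t\,\dd t,\qquad
\cI_1((x,j),j)=e^{-\lambda x},\qquad \cI_1(a,j)=e^{-\lambda L}\big((\lambda I-S)^{-1}V\big)_{aj}.\]
The matrix $\Gamma\cI_1=\int e^{-\lambda x}H(\dd x)$ has row sums below one. Summing over the number of passages, we find that the view at the end of an idle period has the kernel
\begin{equation}\label{eq:I}
\cI=\cI_0+\cI_1(I-\Gamma\cI_1)^{-1}\Gamma\cI_0.
\end{equation}

\subsection{An embedded chain with finitely many phases}

The \emph{level} is the number of vehicles on the minor road, including the one in service. We observe the system at three kinds of \emph{checkpoints}:
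\begin{itemize}
\item a service starts at level $n\ge1$ in a far view $a$; the state is $(n,a)$;
\item a failed first attempt ends at level $n\ge1$ in phase $[r,j]$; the state is $(n,[r,j])$;
\item a vehicle with mark $j$ passes at level $0$; the state is $\varnothing_j$.
\end{itemize}
At a checkpoint, the future of the major stream depends on the past only through $a$ or $j$. Future batches and draws are independent of the past, apart from the profile $r$ of a blocked driver. The states at successive checkpoints thus form a Markov chain $Z$.

The period after one checkpoint, up to and including the next, is called a \emph{cycle}. We also consider the \emph{saturated} system, in which a next driver is always available. Its phases at successive checkpoints form a finite Markov chain.

\begin{lemma}\label{lem:reg}
{\rm(a)} The mean duration of a cycle and its mean number of departures are bounded uniformly in the initial state, also in the saturated system.

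{\rm(b)} The chain $Z$ can reach $\varnothing_{j_*}$ from every state.

{\rm(c)} The saturated system can reach phase $[1,j_*]$ from every phase. If $L<\infty$, it can also reach a far phase from every phase.
\end{lemma}

\begin{proof}
(a) For a cycle starting in a blocked phase, let the \emph{last headway} be the one that the blocked driver accepts. For other cycles, let it be the period until the next passage. At the end of the last headway the road is empty or a new driver completes a failed first attempt, so the cycle has ended by then.

By irreducibility and \eqref{eq:t0}, a blocked driver accepts one of the next $m$ headways with a conditional probability that is bounded away from zero. The number of headways he inspects therefore has a geometric tail. Whether a headway is inspected is known when it begins, and its conditional mean length is bounded. Hence the time until the end of the last headway has finite mean. For the other cycles this is immediate.

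All departures in the cycle take place in the last headway, and all except possibly the first follow a successful first attempt. The first-attempt merging times of successive new drivers are positive, i.i.d., and independent of the length of that headway. The number of departures is at most one plus their renewal count over this length. It has finite mean, because a renewal function grows at most linearly. Neither of the two bounding variables depends on the initial level.

(b) Wait for a passage with mark $j_0$, and suppose that $n$ vehicles are then present. With positive probability the next headway exceeds $nt_0$ and ends with mark $j_*$, no batch arrives during it, and the next $n$ critical gaps drawn are at most $t_0$. All $n$ vehicles then depart within this headway.

(c) Again wait for a passage with mark $j_0$. With positive probability the next headway is accepted and ends with mark $j_*$, and all further drivers up to the first who rejects have profile~$1$. This leads to $[1,j_*]$. If $L<\infty$, then $U_{j_0a}>0$ for some $a$. With positive probability the view jumps to $a$ and stays there for more than $L$ time units. The head driver then departs, and his successor starts in view $a$.
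\end{proof}

To compute the transitions of $Z$, we use power series in $z$ whose coefficients are measures on the views. For a state $c$ put
\[\nu_c^{(0)}(z)=\begin{cases}z^{n-1}\cE(\sigma(z))(\alpha,\cdot)&\text{if }c=(n,\alpha),\\ \Gamma(j,\cdot)&\text{if }c=\varnothing_j,\end{cases}\]
and, for $k\ge0$,
\begin{equation}\label{eq:rec}
\begin{split}
\mu_c^{(k)}(z)&=\nu_c^{(k)}(z)-\nu_c^{(k)}(0)+B(z)\,\nu_c^{(k)}(0)\,\cI_0,\\
\nu_c^{(k+1)}(z)&=z^{-1}\mu_c^{(k)}(z)\,\cN(\sigma(z)).
\end{split}
\end{equation}
The division by $z$ is harmless, since $\mu_c^{(k)}(0)=0$. Let $\mu_c=\sum_k\mu_c^{(k)}$ and $\nu_c=\sum_k\nu_c^{(k)}$. We write $Q_n$ and $\xi_n$ for the level and the view at the start of the $n$-th service.

\begin{lemma}\label{lem:trans}
For a cycle starting in $c$, the expected sum of $z^{Q_n}1_{\{\xi_n\in\cdot\}}$ over the service starts in the cycle is $\mu_c(z)$. The transition probabilities of $Z$ satisfy
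\[\sum_{n\ge1}\P(c\to(n,\alpha))\,z^n=\big(\mu_c(z)\cO(\sigma(z))\big)_\alpha,\qquad \P(c\to\varnothing_j)=\big(\nu_c(0)\cI_1\big)_j.\]
\end{lemma}

\begin{proof}
A cycle from $(n,\alpha)$ begins by completing the service in progress, during which there is no checkpoint. At the departure, the level and the view have transform $\nu_c^{(0)}(z)$. A cycle from $\varnothing_j$ behaves as if a vehicle had just left an empty road, with the view distributed as $\Gamma(j,\cdot)$. In both cases we call this moment stage $0$.

Suppose that $\nu_c^{(k)}(z)$ is the transform of the level and the view at stage $k$, on the event that the cycle reaches this stage. If the level is positive, a service starts immediately. If it is zero, then either a passage ends the cycle in some $\varnothing_j$, which has probability $(\nu_c^{(k)}(0)\cI_1)_j$, or a batch arrives first and a service starts. The transform at this service start is thus $\mu_c^{(k)}(z)$.

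There are now three possibilities. If the view is far, the cycle ends at once. If it is near and the driver rejects, the cycle ends at the next passage. These two cases together contribute $\mu_c^{(k)}(z)\cO(\sigma(z))$. If the view is near and the driver accepts, we call his departure stage $k+1$; its transform is $\nu_c^{(k+1)}(z)$. Summing over $k$ gives the claims. The sums converge by Lemma \ref{lem:reg}(a).
\end{proof}

For a summable vector $\varphi$ indexed by the states, let $\varphi_n$ be the row vector $(\varphi(n,\alpha))_\alpha$. By Lemma \ref{lem:trans}, $\varphi$ is invariant for $Z$ if and only if
\begin{equation}\label{eq:bal}
\sum_{n\ge1}\varphi_nz^n=\sum_c\varphi(c)\,\mu_c(z)\cO(\sigma(z)),\qquad
\varphi(\varnothing_j)=\sum_c\varphi(c)\big(\nu_c(0)\cI_1\big)_j\quad(1\le j\le m).
\end{equation}

\section{Capacity}\label{sec:cap}

We first determine when the queue is stable, and then derive the service-time distribution. Consider the $D\times D$ matrices
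\[\Pi_k(s):=\cE(s)\,\cN(s)^k\,\cO(s),\qquad k\ge0.\]
By the argument of Lemma \ref{lem:trans}, $\Pi_k(s)$ is the LST of the duration of a saturated cycle, jointly with its final phase and the event that it has $k+1$ departures. The transition matrix of the phases, the mean numbers of departures and the mean durations are therefore
\[\Pi:=\sum_{k\ge0}\Pi_k(0),\qquad \kappa:=\sum_{k\ge0}(k+1)\Pi_k(0)\one,\qquad \tau:=-\sum_{k\ge0}\Pi_k'(0)\one.\]
By Lemma \ref{lem:reg}, $\kappa$ and $\tau$ are finite and $\Pi$ has a single closed class. Let $\eta$ be its stationary distribution.

\begin{proposition}\label{prop:cap}
The long-run departure rate of the saturated system is almost surely
\begin{equation}\label{eq:C}
C=\frac{\eta\kappa}{\eta\tau}.
\end{equation}
If $\lambda\E[B]<C$, then $Z$ visits $\varnothing_{j_*}$ in finite mean time from every state, and \eqref{eq:bal} has a summable solution $\varphi\neq0$ that is unique up to a constant factor. If $\lambda\E[B]>C$, the level of $Z$ tends to infinity almost surely.
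\end{proposition}

\begin{proof}
The first claim is the renewal-reward theorem, applied to the returns to phase $[1,j_*]$. Let $Y$ be the number of arrivals minus the number of departures in a saturated cycle. Its vector of means is $\beta:=\lambda\E[B]\tau-\kappa$, so that
\begin{equation}\label{eq:drift}
\eta\beta=(\lambda\E[B]-C)\,\eta\tau.
\end{equation}

Suppose that $\eta\beta<0$. Choose $h\ge0$ with $(I-\Pi)h=\beta-(\eta\beta)\one$, and put $w(n,\alpha)=n+h_\alpha$ and $w(\varnothing_j)=0$. Run a cycle from $(n,\alpha)$ and a saturated cycle from $\alpha$ with the same random input. They coincide if the saturated cycle has fewer than $n$ departures. By the proof of Lemma \ref{lem:reg}(a), the absolute change of level is bounded by an integrable variable that does not depend on $n$. By dominated convergence, the mean increment of $w$ from $(n,\alpha)$ tends to
\[\beta_\alpha+(\Pi h)_\alpha-h_\alpha=\eta\beta<0\qquad(n\to\infty).\]
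So the mean increment is finite everywhere, and at most $\eta\beta/2$ outside a finite set. By Foster's criterion \cite[Chapter I]{Asm}, this set is reached again in finite mean time from every state. By Lemma \ref{lem:reg}(b) and a geometric trials argument, the same holds for $\varnothing_{j_*}$. The Ces\`aro averages of the transition probabilities of $Z$ thus converge to one stationary distribution, whatever the initial state. By dominated convergence, every summable invariant vector, real or complex, is a multiple of it.

Suppose now that $\lambda\E[B]>C$. In the saturated system, cumulative arrivals minus cumulative departures tend to infinity, and are therefore a.s.\ bounded below. From any sufficiently high level, the actual queue thus never empties with positive probability. Such levels can be reached from $\varnothing_{j_*}$, because arbitrarily many batches may arrive in one headway. Hence $\varnothing_{j_*}$ is transient, and by Lemma \ref{lem:reg}(b) so is every state.
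\end{proof}

From now on $\lambda\E[B]<C$. Steady-state expectations are understood as Ces\`aro limits over the vehicle number $n$, since lattice batch sizes can make $X_n$ periodic.

Under Assumption \ref{ass} we use the following notation. Let $K:=\lfloor L/\delta\rfloor+1$, and let $\partial$ be the set of the $m+KD$ states with level at most $K$. Put
\begin{align}
\Lambda(z)&:=z^KI-\sum_{k=0}^{K-1}z^{K-1-k}\,\Pi_k(\sigma(z)),\label{eq:Lambda}\\
b(z)&:=\frac1z\Big(\sum_{c\in\partial}\varphi(c)\,\mu_c(z)\cO(\sigma(z))-\sum_{n=1}^K\varphi_nz^n\Big).\label{eq:b}
\end{align}
The row vector $b(z)$ is linear in the numbers $\varphi(c)$, $c\in\partial$. Our main result is as follows.

\begin{theorem}\label{thm:main}
Let $\lambda\E[B]<C$.

{\rm(i)} For all measurable sets of types $\Theta_0$ and $\Theta_1$, in steady state,
\begin{align}
\E\big[e^{-sG^{(n)}}1_{\{\theta_{n-1}\in\Theta_0,\ \theta_n\in\Theta_1\}}\big]
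&=\Big(f_{\Theta_0}(1)-f_{\Theta_0}(0)+f_{\Theta_0}(0)\,\cI\Big)\cG(s,\Theta_1)\one,\label{eq:main}\\
\E\big[z^{X_n}1_{\{\theta_n\in\Theta_0\}}\big]&=f_{\Theta_0}(z)\one,\label{eq:X}
\end{align}
and $\E[e^{-sG^{(n)}}]=\mu(1)\cG(s)\one$. Here $\cG$ and $\cI$ are given by \eqref{eq:G} and \eqref{eq:I},
\[f_\Theta(z):=z^{-1}\mu(z)\,\cG(\sigma(z),\Theta),\qquad \mu(z):=\sum_c\varphi(c)\,\mu_c(z),\]
and $\varphi$ is the summable solution of \eqref{eq:bal} with $\mu(1)\one=1$.

{\rm(ii)} Under Assumption \ref{ass}, the terms $\mu_c^{(k)}$ and $\nu_c^{(k)}$ in \eqref{eq:rec} vanish for $k\ge K$, and
\begin{equation}\label{eq:mu}
\mu(z)=\sum_{c\in\partial}\varphi(c)\,\mu_c(z)+b(z)\,\Lambda(z)^{-1}\sum_{k=0}^{K-1}z^{K-k}\,\cE(\sigma(z))\,\cN(\sigma(z))^k,
\end{equation}
where
\begin{itemize}
\item[$\circ$] the formula is extended by continuity to the finitely many $z$ at which $\Lambda(z)$ is singular, and
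\item[$\circ$] the $m+KD$ numbers $\varphi(c)$, $c\in\partial$, are uniquely determined by $\mu(1)\one=1$ and the finite linear system of Lemma \ref{lem:roots} below.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The visits to $\varnothing_{j_*}$ cut the process into i.i.d.\ blocks. A block contains on average $\varphi(c)/\varphi(\varnothing_{j_*})$ cycles that start in $c$, and each service start belongs to exactly one cycle. By Lemma \ref{lem:trans}, the expected sum of $z^{Q_n}1_{\{\xi_n\in\cdot\}}$ over a block is $\mu(z)/\varphi(\varnothing_{j_*})$. At $z=1$ its total mass is positive, and finite by Lemma \ref{lem:reg}(a). By the law of large numbers for the blocks, the average of any bounded measurable function of $(Q_n,\xi_n)$ converges, a.s.\ and in mean, to its expectation under the law with transform $\mu(z)$.

Given the history up to a service start, the future depends only on the level and the view at that moment. We may therefore compute steady-state expectations by starting a service from this law. During the service, arrivals contribute the factor $e^{-\sigma(z)G^{(n)}}$, and at its end one vehicle leaves. Hence $f_\Theta(z)$ is the transform of the level and the view at departure, on the event that the type is in $\Theta$. This gives \eqref{eq:X}. The formula for $\E[e^{-sG^{(n)}}]$ follows directly from \eqref{eq:G}.

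On the event that the departing vehicle has its type in $\Theta_0$ and leaves a nonempty queue, the next service starts in the same view, which has the measure $f_{\Theta_0}(1)-f_{\Theta_0}(0)$. If it leaves an empty queue, an idle period intervenes, and the measure of the starting view is $f_{\Theta_0}(0)\cI$. Applying $\cG(s,\Theta_1)$ gives \eqref{eq:main}.

(ii) Once the view is near, it stays near and $x$ decreases until the next passage. The kernels $\cN$ and $\cI_0$ involve no passage, and every application of $\cN$ starts from a near view and reduces $x$ by at least $\delta$. Since $K\delta>L$, any product of these kernels with $K$ factors $\cN$ is zero. This proves the first claim, and also that $\Pi_k=0$ for $k\ge K$.

A cycle thus contains at most $K$ departures. If it starts at a level $n>K$, the queue cannot empty, and \eqref{eq:rec} gives $\nu_{(n,\alpha)}(0)=0$ and
\begin{equation}\label{eq:hom}
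\mu_{(n,\alpha)}(z)=\sum_{k=0}^{K-1}z^{n-1-k}\big(\cE(\sigma(z))\cN(\sigma(z))^k\big)(\alpha,\cdot).
\end{equation}
Put $\psi(z):=\sum_{n>K}\varphi_nz^{n-K-1}$. Substituting \eqref{eq:hom} in the first equation of \eqref{eq:bal} and dividing by $z$, we see that this equation is equivalent to
\begin{equation}\label{eq:psi}
\psi(z)\Lambda(z)=b(z).
\end{equation}
By Lemma \ref{lem:roots}, $\Lambda(z)$ is invertible for all but finitely many $z$ in the closed unit disk. Substituting \eqref{eq:hom} and $\psi=b\Lambda^{-1}$ in the definition of $\mu(z)$ yields \eqref{eq:mu}.
\end{proof}

What is left is to identify the boundary values. Fixing such constants through the zeros of a determinant is the standard transform method for chains of M/G/1 type; see \cite{GHST,GHT} for general results on the resulting equations. We give a direct proof that they suffice here, which needs only first moments and allows multiple zeros.

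\begin{lemma}\label{lem:roots}
Let Assumption \ref{ass} hold and let $\lambda\E[B]<C$. Then $\chi(z):=\det\Lambda(z)$ has finitely many zeros in $|z|<1$, and its only zero on $|z|=1$ is $z=1$. Up to a constant factor, $(\varphi(c))_{c\in\partial}$ is the only solution of the equations
\begin{align}
\varphi(\varnothing_j)&=\sum_{c\in\partial}\varphi(c)\big(\nu_c(0)\cI_1\big)_j,\qquad j=1,\dots,m,\label{eq:lin0}\\
0&=\frac{\dd^i}{\dd z^i}\big(b(z)\adj\Lambda(z)\big)\Big|_{z=\zeta},\qquad i=0,\dots,m_\zeta-1,\label{eq:lin1}
\end{align}
where $\zeta$ runs through the zeros of $\chi$ in $|z|<1$, and $m_\zeta$ is the multiplicity of $\zeta$.
\end{lemma}

\begin{proof}
Let $\mathbb W$ be the algebra of power series $u(z)=\sum_{n\ge0}u_nz^n$ with $\sum|u_n|<\infty$, and let $\mathbb W_1$ be the subalgebra with $\sum n|u_n|<\infty$. If $u\in\mathbb W_1$ and $u(1)=0$, then $u(z)/(1-z)$ has coefficients $-\sum_{k>n}u_k$. It therefore belongs to $\mathbb W$, and equals $-u'(1)$ at $z=1$. The entries of $\Pi_k(\sigma(z))$ and $\mu_c(z)\cO(\sigma(z))$ are possibly defective PGFs, with finite means by Lemma \ref{lem:reg}(a). Hence $\chi$ and the entries of $\adj\Lambda$ and $b$ belong to $\mathbb W_1$.

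\emph{Step 1: the unit circle.} Let $|z|=1$ and $\Lambda(z)v=0$, with $\max_\alpha|v_\alpha|=1$. By \eqref{eq:Lambda},
\[v_\alpha=\E_\alpha[z^Yv_{\alpha'}],\]
where $\alpha'$ is the final phase of a saturated cycle from $\alpha$, and $Y$ is as in the proof of Proposition \ref{prop:cap}. If $|v_\alpha|=1$, this forces $z^Yv_{\alpha'}=v_\alpha$ almost surely. So $|v|$ equals one at every phase that can be reached from $\alpha$, and by Lemma \ref{lem:reg}(c) this includes a far phase $a$. Starting from $a$, with positive probability no batch arrives and the view does not change during the merging time. Then $Y=-1$ and $\alpha'=a$. It follows that $z^{-1}v_a=v_a$, so $z=1$.

\emph{Step 2: the point $z=1$.} The matrix $\Lambda(1)=I-\Pi$ has rank $D-1$, with null vectors $\eta$ and $\one$. Hence $\chi(1)=0$ and $\adj\Lambda(1)=\gamma\one\eta$ for some $\gamma\ne0$. Differentiating \eqref{eq:Lambda} gives $\Lambda'(1)\one=\kappa-\lambda\E[B]\tau=-\beta$. By Jacobi's formula and \eqref{eq:drift},
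\[\chi'(1)=\gamma\,\eta\Lambda'(1)\one=-\gamma\,\eta\beta\ne0.\]
Thus $\chi(z)/(1-z)$ belongs to $\mathbb W$ and has no zeros on the unit circle. It is continuous on the closed disk and analytic inside, so it has finitely many zeros.

\emph{Step 3: necessity.} Levels above $K$ do not lead to level $0$ in one cycle, so \eqref{eq:lin0} is the second part of \eqref{eq:bal}. From \eqref{eq:psi} we get $b\adj\Lambda=\chi\psi$, which implies \eqref{eq:lin1}.

\emph{Step 4: uniqueness.} Let $(\varphi^*(c))_{c\in\partial}$ be any complex solution of \eqref{eq:lin0}--\eqref{eq:lin1}, and let $b^*$ be the corresponding vector \eqref{eq:b}. The transition probabilities in Lemma \ref{lem:trans} sum to one, that is, $\mu_c(1)\cO(0)\one=1-\nu_c(0)\cI_1\one$. Therefore, by \eqref{eq:lin0},
\[b^*(1)\one=\sum_{j=1}^m\varphi^*(\varnothing_j)-\sum_{c\in\partial}\varphi^*(c)\,\nu_c(0)\cI_1\one=0,\]
and so $b^*(1)\adj\Lambda(1)=0$. Consequently, both the numerator and the denominator of
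\[\psi^*(z):=\frac{b^*(z)\adj\Lambda(z)/(1-z)}{\chi(z)/(1-z)}\]
have entries in $\mathbb W$. By \eqref{eq:lin1} and Step 2, $\psi^*$ is analytic in the open disk and continuous on its closure.

Wiener's theorem \cite[Chapter 18]{Rudin} states that if an absolutely convergent Fourier series has no zeros, then its reciprocal has an absolutely convergent Fourier series. The Fourier coefficients of $\psi^*$ on the circle, which are its Taylor coefficients, are thus absolutely summable. Define $\varphi^*_n$ for $n>K$ by $\psi^*(z)=\sum_{n>K}\varphi_n^*z^{n-K-1}$. The extended vector $\varphi^*$ is summable and satisfies \eqref{eq:psi} and \eqref{eq:lin0}, hence \eqref{eq:bal}. By Proposition \ref{prop:cap} it is a multiple of $\varphi$.
\end{proof}

\begin{remark}\label{rem:poisson}
We explain how \cite[Theorem 1]{ABM} is contained in Theorem \ref{thm:main}. Let the major stream be Poisson with rate $q$. Given the history of the minor road up to a departure, the time until the next passage is the lag $y$ plus an exponential variable of rate $q$. Let $\omega_y$ be the corresponding law of the view. Then $\Gamma=\omega_0$, and \eqref{eq:W} becomes
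\[\cW_r(s)=\sum_{i\ge2}\ \prod_{k=2}^{i-1}\frac{q\big(1-\E[e^{-(s+q)T_{(k,r)}}]\big)}{s+q}\ \E\big[e^{-qT_{(i,r)}-s\Delta_{(i,r)}}\,\omega_{T_{(i,r)}-\Delta_{(i,r)}}\big].\]
A driver who starts with lag $y$ and succeeds with the pair $(T,\Delta)$ leaves the lag
\begin{equation}\label{eq:lag}
y'=\begin{cases}\max\{y,T\}-\Delta&\text{after a first attempt},\\ T-\Delta&\text{after a later attempt}.\end{cases}
\end{equation}
Limited gap reusability says that the maximum always equals $T$. For a single type, $f_\Theta(z)$ is then a scalar function times $\omega_{T-\Delta}$. Since
\[\omega_y\cI=\int_0^y\lambda e^{-\lambda x}\omega_{y-x}\,\dd x+e^{-\lambda y}\omega_0,\]
dividing \eqref{eq:main} by the probability of the predecessor's type gives the formula of \cite{ABM}. The cap on the number of attempts used there truncates the series \eqref{eq:W}, which converges geometrically.
\end{remark}

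\section{Numerical results}\label{sec:num}

We compare $C$, for Poisson traffic, with the approximation $\hat C$ that \cite{ABM} uses when limited gap reusability fails. This approximation replaces \eqref{eq:lag} by $y'=T-\Delta$ in both cases, and lets the next driver face $y'$ plus a new exponential variable. Then $\hat C=1/\hat g$, where $\hat g$ is the stationary mean service time of the resulting saturated system, with no cap on the number of attempts.

\subsection{Example 1}
We take the case without impatience of \cite[Example 2]{ABM}. Profile 1 has $p_1=0.9$, merging time $4$, and critical gap $5$ or $6$ with probabilities $0.4$ and $0.6$. Profile 2 has $p_2=0.1$, merging time $5$, and critical gap $10$ or $12$ with equal probabilities. Times are in seconds. Theorem \ref{thm:main}(ii) applies with $L=12$, $\delta=4$, $K=4$ and $D=3$, so $\Lambda(z)$ is a $3\times3$ matrix and there are $13$ boundary values.

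The saturated departure rate can be evaluated by hand. Write $e_r=\E[e^{-qT_{(1,r)}}]$. By \eqref{eq:lag}, the lag takes the values $1,2,3,5,7$, and the value $3$ arises when a driver of profile 1 starts with lag $7$. In all other cases the lag does not exceed the critical gap, and the accepted critical gap equals $u$ with probability $\P(T_{(1,r)}=u)e^{-qu}/e_r$. The stationary law of the lag is therefore
\begin{gather*}
\pi_7=0.05\,e^{-12q}/e_2,\qquad \pi_5=0.1-\pi_7,\qquad \pi_3=0.9\,\pi_7,\\
\pi_1=0.36(1-\pi_7)e^{-5q}/e_1,\qquad \pi_2=0.54(1-\pi_7)e^{-6q}/e_1.
\end{gather*}
In saturation every passage ends exactly one failed attempt. Hence $q/C$ is the mean number of failed attempts per driver:
\[\frac qC=\sum_y\pi_y\sum_{r=1}^2\frac{p_r}{e_r}\Big(1-\E\big[e^{-q\max\{T_{(1,r)}-y,0\}}\big]\Big).\]
Table \ref{tab} lists the resulting values. They are within $0.1\%$ of the simulated values reported in \cite{ABM}.

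\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Major-road flow (veh/h)&250&500&750&1000\\
\hline
Approximation \cite{ABM}&646.2&466.4&328.9&225.8\\
Simulation \cite{ABM}&647.2&467.7&330.0&226.5\\
Exact&647.3&467.6&329.8&226.3\\
\hline
\end{tabular}
\vspace{2mm}
\caption{Approximate, simulated and exact capacities (veh/h) in Example 1.}\label{tab}
\end{table}

\subsection{Example 2}
In Example 1 the approximation is slightly too low. The following family, whose parameters are deliberately extreme, shows that neither the size nor the sign of this error persists in general. Let $q=1$, $0<p<1$ and $0<\varepsilon<1/2$. All merging times equal $\varepsilon$. Profile 1 has probability $p$, with critical gap $t\ge1$ in the first attempt and $1$ in all later attempts. Profile 2 has probability $1-p$ and critical gap $2\varepsilon$ in every attempt.

\begin{proposition}\label{prop:approx}
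Fix $p$ and let $\varepsilon\downarrow0$.

{\rm(i)} If $t=1$, then $\hat C/C\to0$.

{\rm(ii)} If $t=1/\varepsilon$, then $\liminf\hat C/C\ge e/(e-1+p)>1$.
\end{proposition}

\begin{proof}
Let $E$ be exponentially distributed with mean one.

(i) In saturation, at least $(x-1)/\varepsilon$ vehicles depart in a headway of length $x>1$. Hence $C\ge e^{-1}/\varepsilon$. In the approximating system, a driver has profile 1 and starts with lag $\varepsilon$ with probability $p(1-p)$. Therefore
\[\hat g\ge p(1-p)\,\E\big[(\varepsilon+E)1_{\{\varepsilon+E<1\}}\big]\to p(1-p)(1-2/e)>0,\]
and $\hat C$ stays bounded.

(ii) In the true saturated system, let $u$ be the long-run fraction of drivers who have profile 1 and succeed in their first attempt. They depart in headways of length at least $t$, and a headway of length $x$ contains at most $x/\varepsilon$ departures. Hence $uC\le(1+t)e^{-t}/\varepsilon\to0$. Every other driver of profile 1 fails on average $1+(e-1)=e$ times. Since failures occur at rate $q=1$, we have $e(p-u)C\le1$, and so
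\[pC\le e^{-1}+o(1).\]

In the approximating system the lag is $\varepsilon$, $1-\varepsilon$ or $t-\varepsilon$. The stationary probability $\hat u$ of the last value satisfies $\hat u\le p(\hat u+e^{1-t})$, so that $t\hat u\to0$. The mean lag is thus $p+o(1)$. The mean time from a passage until the beginning of a headway of length at least $x$ is $e^x-1-x$. A driver of profile 2 therefore has mean service time $O(\varepsilon)$, whatever the lag. A driver of profile 1 who starts with lag $y$ has mean service time at most $(y+1)+(e-2)+\varepsilon$. As a driver's profile is independent of the lag he inherits,
\[\hat g\le p(e-1+p)+o(1).\]
The claim follows from $\hat C/C=1/(\hat gC)$.
\end{proof}

The reason for (ii) is that a long lag is not always an advantage. A driver who is almost certain to reject his first gap must sit out the inherited lag before he lowers his demands. Discarding part of the lag, as the approximation does, shortens this wait.

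\section{Discussion and concluding remarks}\label{sec:disc}

We have shown that limited gap reusability is not needed for an exact analysis of the model of \cite{ABM}. Although the lag has a continuum of values, the system passes through one of finitely many phases, or sees a passage while empty, in every accepted headway. Under Assumption \ref{ass}, at most $K$ vehicles depart between two checkpoints, which reduces the problem to a finite one. Continuous critical gaps, random merging times and platoons on the major road are handled by the same argument.

Some restrictions remain. Without Assumption \ref{ass}, the capacity \eqref{eq:C} still requires only the stationary distribution of a finite matrix, but the transforms in Theorem \ref{thm:main}(i) involve an infinite linear system. We have not treated the critical case $\lambda\E[B]=C$. Finally, as in \cite{ABM}, the number of profiles is finite. Drivers who keep one continuously distributed critical gap for all attempts, as allowed in \cite{ABMN,ABN} in the absence of lags, would give a continuum of blocked phases, and $\Lambda(z)$ would become an integral operator.

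\end{document}
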